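\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmg}{p_\mathrm{MaskGIT}}
\newcommand{\pmo}{p_\mathrm{moment}}
\newcommand{\dtv}{d_\mathrm{TV}}
\newcommand{\argtopk}{\operatorname{argtop}k}

\title{MaskGIT Sampler without Concentration:\\ A Short Proof of the Moment Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MaskGIT sampler for masked diffusion draws a token at each of $N$ masked positions and keeps $k$ of them according to a noisy confidence score. Hayakawa et al.\ proved that it is close in total variation to the ``moment sampler,'' which picks the positions first and then draws tokens at a lowered temperature. Their proof rests on Bernstein's inequality and runs over several pages. We give a proof of under a page from the AM--GM inequality and linearity of expectation. The point is to bound the output probabilities of MaskGIT from below, since this requires only the means of its random normalizing sums. The argument also strengthens the theorem. For vocabulary $\S$ and Gumbel temperature $\alpha$, the distance is at most $k^2(|\S|^{1/\alpha}-1)/N$. This improves the rate in $N$ from $\sqrt{(\log N)/N}$ to the optimal $1/N$.
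\end{abstract}

\section{Introduction}
Masked diffusion models \citep{austin2021,sahoo2024} generate a token sequence by repeatedly filling in masked positions. A widely used rule for choosing these positions is the MaskGIT sampler \citep{chang2022}, which proposes a token everywhere and favors the proposals that the model finds likely. Because the choice depends on the proposed values, it also changes the distribution of the tokens that are kept.

\citet{hayakawa2026} identified this change. Their main theorem says that, when few of many positions are unmasked, one round of MaskGIT is close to one round of the \emph{moment sampler}, whose token temperature is explicit. The obstacle in comparing the two is that the selection probabilities of MaskGIT have random denominators. The original proof, the only one we know of, shows that with high probability none of these denominators falls far below its mean, and then accounts for the exceptional event.

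In this paper, we show that the means alone suffice. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:main}, we show that every output is at least $1-k^2(|\S|^{1/\alpha}-1)/N$ times as likely under MaskGIT as under the moment sampler (Theorem~\ref{thm:main}). This implies the theorem of \citet{hayakawa2026} for all parameter values (Corollary~\ref{cor:original}). Appendix~\ref{app:main} contains the entire proof of both statements.
\item In Section~\ref{sec:sharp}, we check on a two-token example that the resulting rate $1/N$ is optimal (Proposition~\ref{prop:sharp}). The proof of the theorem does not use this example.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
Throughout, $p_1,\ldots,p_N$ are arbitrary probability distributions on a finite set $\S$. We fix $k\in[N]:=\{1,\ldots,N\}$ and $\alpha>0$. The list $\argtopk_{i\in[N]}\{a_i\}$ consists of the indices of the $k$ largest $a_i$, largest first. For distributions $p,q$ on a finite set, the total variation distance is
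\[
\dtv(p,q)=\frac12\sum_\omega|p(\omega)-q(\omega)|=\max_B\{p(B)-q(B)\},
\]
where $B$ ranges over all subsets. Let us write
\[
w_i(x):=p_i(x)^{1/\alpha},\qquad
m_i:=\E_{x\sim p_i}[w_i(x)]=\sum_{x\in\S}p_i(x)^{1+1/\alpha},\qquad
K:=|\S|^{1/\alpha}.
\]
Below, $\xi_1,\ldots,\xi_N$ are i.i.d.\ standard Gumbel variables, so that $\P(\xi_i\le t)=\exp(-e^{-t})$.

\subsection{MaskGIT sampler}
One round of MaskGIT \citep{chang2022} with Gumbel temperature $\alpha$ has three steps:
\begin{enumerate}[label=(MG\arabic*),leftmargin=*]
\item Draw $x_i\sim p_i$ for all $i\in[N]$, independently of each other and of the Gumbel variables.
\item Set $(i_1,\ldots,i_k)=\argtopk_{i\in[N]}\{\log p_i(x_i)+\alpha\xi_i\}$.
\item Output $(i_1,\ldots,i_k;\,x_{i_1},\ldots,x_{i_k})$.
\end{enumerate}
We denote the law of the output on $[N]^k\times\S^k$ by $\pmg$. Dividing by $\alpha$, we may equally rank the scores $\log w_i(x_i)+\xi_i$ in (MG2). Note that $w_i(x_i)>0$ almost surely.

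\subsection{Moment sampler}
The moment sampler \citep{hayakawa2026} ranks each position by its mean weight instead:
\begin{enumerate}[label=(MM\arabic*),leftmargin=*]
\item Set $(i_1,\ldots,i_k)=\argtopk_{i\in[N]}\{\log m_i+\xi_i\}$.
\item At each selected position $i$, independently draw $y_i$ from $p_iw_i/m_i\propto p_i^{1+1/\alpha}$.
\item Output $(i_1,\ldots,i_k;\,y_{i_1},\ldots,y_{i_k})$.
\end{enumerate}
We denote the law of this output by $\pmo$.

\section{One-sided comparison of MaskGIT and moment samplers}\label{sec:main}
Both samplers perform weighted sampling without replacement, by the following standard fact. For completeness, we reprove it in Appendix~\ref{app:gumbel}.

\begin{prop}[Gumbel-top-$k$ trick, \citealp{kool2019}]\label{prop:gumbel}
Let $a_1,\ldots,a_N>0$, let $i_1,\ldots,i_k\in[N]$ be distinct, and put $R_\ell:=[N]\setminus\{i_1,\ldots,i_{\ell-1}\}$. Then
\[
\P\Bigl(\argtopk_{i\in[N]}\{\log a_i+\xi_i\}=(i_1,\ldots,i_k)\Bigr)
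=\prod_{\ell=1}^k\frac{a_{i_\ell}}{\sum_{i\in R_\ell}a_i}.
\]
\end{prop}

Let us first look at the case $k=1$. With $W=\sum_j w_j(x_j)$ and $M=\sum_j m_j$, an output $(i;z)$ with $p_i(z)>0$ has probabilities
\[
\pmg(i;z)=p_i(z)w_i(z)\,\E\Bigl[\frac1W\Bigm|x_i=z\Bigr],
\qquad
\pmo(i;z)=\frac{p_i(z)w_i(z)}{M}.
\]
Conditioning on $x_i=z$ affects only one summand of $W$, so $\E[W\mid x_i=z]\le M+1$. By convexity of $1/t$, the first probability is at least $M/(M+1)$ times the second, and $M$ is of order $N$.

For general $k$, there are $k$ denominators, and conditioning on the output tokens affects at most $k$ summands in each. This accounts for the factor $k^2/N$ in our result.

\begin{thm}[Pointwise lower bound for MaskGIT]\label{thm:main}
Let $p_1,\ldots,p_N$ be any distributions on a finite set $\S$, let $k\in[N]$ and $\alpha>0$, and put
\[
\delta:=\frac{k^2(|\S|^{1/\alpha}-1)}{N}.
\]
Then $\pmg(\omega)\ge(1-\delta)\,\pmo(\omega)$ for every $\omega\in[N]^k\times\S^k$. In particular,
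\[
\dtv(\pmo,\pmg)\le\delta.
\]
\end{thm}

\begin{cor}[{\citealp[Theorem~2]{hayakawa2026}}]\label{cor:original}
Under the same assumptions, with $\log^+x:=\log\max\{1,x\}$,
\[
\dtv(\pmo,\pmg)\le
5\sqrt{\frac{k^2|\S|^{1/\alpha}}{N}}
\left(1+\sqrt{\log^+\!\left(\frac{N}{k^2|\S|^{1/\alpha}}\right)}\right).
\]
\end{cor}

Both are proved in Appendix~\ref{app:main}. The difference between the two bounds matters at practical sizes. For $|\S|=1024$, $N=256$, $\alpha=10$ and $k=5$, the bound in Corollary~\ref{cor:original} exceeds $1$, whereas $\delta=25/256<0.1$.

\subsection{Why concentration is not needed}\label{sec:why}
Two probability distributions have the same total mass, so a pointwise comparison in either direction controls their distance. Here the two directions differ greatly in difficulty.

\citet[Appendices~B.2 and C.3--C.6]{hayakawa2026} bound the MaskGIT probabilities from \emph{above}, so they must rule out small denominators. They apply Bernstein's inequality with a tolerance $\epsilon$ and make the estimate uniform over the sets of removed indices. The resulting good event depends on the discarded tokens, so they extend both output laws to $[N]^k\times\S^N$. They then estimate the distance on the good event and on its complement, choose $\epsilon$ to balance the two, and marginalize. The square root and the logarithm come from this balancing.

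For a bound from \emph{below}, small denominators only help. The convex function $1/(t_1\cdots t_k)$ lies above its tangent plane at $(1,\ldots,1)$, and averaging an affine function requires only means. The dependence between the $k$ denominators is then irrelevant, and all the steps just listed disappear. Besides Proposition~\ref{prop:gumbel}, we share two elementary facts with the original proof: the product formula for $\pmo$ and the estimate $m_i\ge1/K$. Each is rederived in one line.

\section{Optimality of the rate in $N$}\label{sec:sharp}
For fixed $k$, $\S$ and $\alpha$, Theorem~\ref{thm:main} gives an error of $O(1/N)$. The next example, verified in Appendix~\ref{app:sharp}, shows that no faster rate holds in general.

\begin{prop}[The rate $1/N$ is attained]\label{prop:sharp}
Suppose that every $p_i$ puts mass $2/3$ on a token $s$ and mass $1/3$ on another token $s'$. Then, for all $N$, $k\in[N]$ and $\alpha>0$,
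\[
\dtv(\pmo,\pmg)\ge\frac{2(r-1)}{9r^2N},\qquad\text{where } r:=2^{1/\alpha}.
\]
\end{prop}

\section{Related work}
We discuss other analyses of MaskGIT and the sources of the convexity argument.

\paragraph{Analyses of confidence-based unmasking.}
The moment sampler and the approximation theorem are due to \citet{hayakawa2026}. \citet{he2026} propose a fixed-threshold approximation for rounds that unmask many positions and evaluate its accuracy numerically. \citet{che2026} describe how confidence-based selection tilts the odds between two tokens, and \citet{su2026} compute exact reveal probabilities for selection without ranking noise. These works address different questions from the total variation bound for the joint output considered here.

\paragraph{Importance resampling.}
When $k=1$ and the $p_i$ coincide, MaskGIT is an instance of sampling-importance resampling \citep{rubin1987}, whose convergence rate was studied by \citet{skare2003}. Fixing the selected sample and applying Jensen's inequality to the reciprocal of the total weight is a known technique in that area. \citet{lindsten2015} and \citet{andrieu2018} use it to minorize particle Gibbs kernels; see also \citet[Appendix~A.5]{cardoso2022}. \citet[Appendix~F]{zhu2026} use it to bound the total variation error of a single resampled output. Our discussion of $k=1$ is this argument. Theorem~\ref{thm:main} carries it over to $k$ ordered draws without replacement from non-identical proposals.

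\paragraph{Products of random denominators.}
\citet{yassaee2013} use the joint convexity of a product of reciprocals to treat several random normalizing sums at once in one-shot coding theorems. Our use of the AM--GM inequality is the tangent-plane form of the same idea.

\section{Conclusion}
We proved the moment approximation of MaskGIT by writing the ratio of the two output probabilities as a conditional expectation and bounding it from below with the AM--GM inequality. This removes the concentration argument and gives the optimal rate in $N$. We do not claim that the dependence on $k$ is optimal. Like the original theorem, our bound concerns a single round, and it is informative only when that round unmasks a small fraction of the remaining positions.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}}\label{app:main}
\begin{proof}
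We have $w_i\le1$, and convexity of $t\mapsto t^{1+1/\alpha}$ gives $m_i\ge|\S|\cdot|\S|^{-1-1/\alpha}=1/K$.

Fix $\omega=(i_1,\ldots,i_k;z_1,\ldots,z_k)$. We may assume $\pmo(\omega)>0$, so the indices are distinct and the event $A:=\{x_{i_1}=z_1,\ldots,x_{i_k}=z_k\}$ has probability $\prod_\ell p_{i_\ell}(z_\ell)>0$. For $\ell\in[k]$, put
\[
R_\ell:=[N]\setminus\{i_1,\ldots,i_{\ell-1}\},\qquad
W_\ell:=\sum_{i\in R_\ell}w_i(x_i),\qquad
M_\ell:=\sum_{i\in R_\ell}m_i .
\]
Apply Proposition~\ref{prop:gumbel} with $a_i=m_i$ and, conditionally on $(x_i)_{i=1}^N$, with $a_i=w_i(x_i)$. This gives
\begin{equation}\label{eq:laws}
\pmo(\omega)=\prod_{\ell=1}^k\frac{m_{i_\ell}}{M_\ell}\cdot\frac{p_{i_\ell}(z_\ell)w_{i_\ell}(z_\ell)}{m_{i_\ell}},
\qquad
\pmg(\omega)=\P(A)\,\E\Biggl[\prod_{\ell=1}^k\frac{w_{i_\ell}(z_\ell)}{W_\ell}\Biggm|A\Biggr].
\end{equation}
The $k+1$ positive numbers $W_1/M_1,\ldots,W_k/M_k$ and $\prod_\ell(M_\ell/W_\ell)$ have product $1$. By the AM--GM inequality, their sum is at least $k+1$. Taking the ratio in \eqref{eq:laws}, we therefore get
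\begin{equation}\label{eq:ratio}
\frac{\pmg(\omega)}{\pmo(\omega)}
=\E\Biggl[\prod_{\ell=1}^k\frac{M_\ell}{W_\ell}\Biggm|A\Biggr]
\ge1-\sum_{\ell=1}^k\frac{\E[W_\ell\mid A]-M_\ell}{M_\ell}.
\end{equation}
For $i\notin\{i_1,\ldots,i_k\}$, the token $x_i$ is independent of $A$, so $\E[w_i(x_i)\mid A]=m_i$. Hence
\begin{equation}\label{eq:mean}
\frac{\E[W_\ell\mid A]-M_\ell}{M_\ell}
=\frac{\sum_{j=\ell}^k\bigl(w_{i_j}(z_j)-m_{i_j}\bigr)}{M_\ell}
\le\frac{(k-\ell+1)(1-1/K)}{(N-\ell+1)/K}
\le\frac{k(K-1)}{N},
\end{equation}
where the last step uses $k\le N$. By \eqref{eq:ratio} and \eqref{eq:mean}, we have $\pmg(\omega)\ge(1-\delta)\pmo(\omega)$. Summing over any set $B$ of outputs gives $\pmo(B)-\pmg(B)\le\delta\,\pmo(B)\le\delta$. This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:original}, put $u:=k^2K/N\ge\delta$. Then
\[
\dtv(\pmo,\pmg)\le\min\{1,u\}\le\sqrt u\le5\sqrt u\Bigl(1+\sqrt{\log^+(1/u)}\Bigr).\qedhere
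\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gumbel}}\label{app:gumbel}
\begin{proof}
We recall the classical argument. The variables $T_i:=e^{-\xi_i}/a_i$ are independent and exponential with rates $a_i$. Ranking $\log a_i+\xi_i=-\log T_i$ in decreasing order ranks the $T_i$ in increasing order. The probability in question is thus
\[
\int_{0<t_1<\cdots<t_k}\ \prod_{\ell=1}^k a_{i_\ell}e^{-a_{i_\ell}t_\ell}
\prod_{i\notin\{i_1,\ldots,i_k\}}e^{-a_it_k}\,dt_1\cdots dt_k
=\prod_{\ell=1}^k\int_0^\infty a_{i_\ell}\,e^{-v_\ell\sum_{i\in R_\ell}a_i}\,dv_\ell,
\]
where we substituted $v_\ell=t_\ell-t_{\ell-1}$ with $t_0=0$. The $\ell$-th integral on the right equals $a_{i_\ell}/\sum_{i\in R_\ell}a_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $B$ be the set of outputs whose first token is $s$. Let $U$ be the fraction of positions with $x_i=s$ in (MG1), so that $\E[U]=2/3$ and $\operatorname{Var}(U)=2/(9N)$. Since $w_i(s)/w_i(s')=r$, Proposition~\ref{prop:gumbel} for the top index and (MM2) give
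\[
\pmg(B)=\E[f(U)],\qquad \pmo(B)=\frac{2r}{2r+1}=f(\E[U]),\qquad
\text{where } f(t):=\frac{rt}{1+(r-1)t}.
\]
On $[0,1]$, we have $f''(t)=-2r(r-1)/(1+(r-1)t)^3\le-2(r-1)/r^2$. Taylor's theorem at $\E[U]$ now yields
\[
\dtv(\pmo,\pmg)\ge f(\E[U])-\E[f(U)]\ge\frac{r-1}{r^2}\operatorname{Var}(U)=\frac{2(r-1)}{9r^2N}.\qedhere
\]
\end{proof}

\end{document}
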